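# Exchangeability of GNN Representations from Any Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding coordinates of a trained graph neural network (GNN) are known to be exchangeable when its weights are initialized i.i.d. We remove the assumption on the initialization. Under training with weight decay and Gaussian noise, the embeddings approach exchangeability exponentially fast in total variation, from any starting point and conditionally on any training history. The rate depends only on a memory length $L$ and on a number $\kappa$ that bounds the influence of two coordinates on the update. For embedding dimension $D$, the worst-case time to exchangeability is $L\,e^{\Theta(\kappa)}\log D$, with upper and lower bounds of this form. No convexity is needed, and the result holds even when training needs $e^{\Omega(D)}$ steps to forget its starting point. We bound $L$ and $\kappa$ independently of $D$ for deep, weight-tied GNNs trained by SGD or Adam with clipping, including in the feature-learning scaling. As a consequence, exchangeability is visible along the checkpoints of a single run.

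## 1 Introduction

Hecht-Nielsen (1990) observed that relabeling the hidden units of a network leaves its function unchanged. This algebraic symmetry has a probabilistic counterpart. Tsuchida et al. (2018) proved that the weights of a trained multi-layer perceptron are exchangeable, and Laurent et al. (2023) and Yi et al. (2025) gave related results for further architectures. For GNNs, Nair et al. (2026, Theorem 5) proved that the trained embedding matrix $X$ has the same law as $X\pi$ for every permutation $\pi$ of its columns. They used this fact to index graphs for retrieval.

In all these results, the initial law is symmetric and training preserves the symmetry. They therefore describe an ensemble of random seeds. They say nothing once the initial weights are fixed, as happens when one fine-tunes a released model or resumes from a checkpoint. This leaves open whether training can *create* exchangeability, and how long that takes.

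**Our contributions** We answer both questions for training with weight decay and Gaussian noise. Updates of this kind occur in Langevin training (Welling et al., 2011), private SGD (Abadi et al., 2016) and shrink-and-perturb (Ash et al., 2020).

—*Exchangeability from any initialization:* Theorem 6 bounds the distance between the laws of $X_t$ and $X_t\pi$ by the asymmetry of the initialization, multiplied by $De^{-ct/L}$, where $c=e^{-O(1+\kappa)}$. For an i.i.d. initialization the bound is zero, which is the conclusion of Nair et al. The same decay holds conditionally on the entire past. The loss may be nonconvex and may change at every step, and the optimizer may have memory.

—*Applications:* **(1)** For two broad classes of clipped GNN training, $O(\log D)$ steps suffice (Proposition 8). **(2)** Averages over the checkpoints of one run are nearly permutation invariant, and a small non-invariant term in the loss has a small effect uniformly in time (Proposition 7). **(3)** A few fixed coordinates of a warm-started GNN approximate its transportation similarity (Proposition 9).

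—*Tightness:* The factors $L$, $e^{\Omega(\kappa)}$ and $\log D$ are simultaneously necessary. None of the added hypotheses can be dropped. The theorem also cannot be obtained from convergence to equilibrium, which may be exponentially slower (Proposition 10).

## 2 Preliminaries

**Notation** We write $[D]=\{1,\dots,D\}$, with $D\ge2$. The symbols $\pi$ and $\tau$ denote $D\times D$ permutation and transposition matrices. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\mathrm{KL}$ for relative entropy. Applied to random variables, these refer to their laws. A *history* is a sequence $\theta_{\le t}=(\theta_0,\dots,\theta_t)$ of parameters in $\mathbb R^p$. Maps on $\mathbb R^p$ act on histories termwise.

**Node embeddings** Fix a finite collection of graphs, for example a query and a corpus. Let $X(\theta)$ stack their embedding matrices $\mathrm{GNN}_\theta(G)$. It has one row $x(u)\in\mathbb R^D$ per node. Put $X_t=X(\theta_t)$.

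**Exchangeability** We measure its failure in total variation.

**Definition 1** (Asymmetry). *Let $\mathrm{Asym}(X)=\max_\pi\mathrm{TV}(X,X\pi)$. We write $\mathrm{Asym}(X\mid\theta_{\le r})$ for the same quantity under the conditional law given $\theta_{\le r}$.*

The columns of $X$ are exchangeable exactly when $\mathrm{Asym}(X)=0$.

**Overview of our analysis** **(1)** We reduce the problem to one transposition, and split the parameters into an even and an odd part. **(2)** We pair a run with a mirrored run that has the same even part. **(3)** An entropy argument shows that opportunities to pair occur at a rate independent of the dimension.

## 3 Exchangeability from Any Initialization

We describe the setting, explain the mechanism, and then give the formal statements.

### 3.1 Setting

**(1) Architectures** For each transposition $\tau$ there is an orthogonal linear map $\Gamma_\tau$ on $\mathbb R^p$ with $\Gamma_\tau^2=I$ and $X(\Gamma_\tau\theta)=X(\theta)\tau$. Nair et al. (2026, Lemma 2 and Appendix F) construct such maps for gated GNNs, GCN, GIN, graph transformers and others. Their maps swap rows and columns of weight matrices.

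**(2) Initialization** The law of $\theta_0$ is arbitrary, and may be a point mass.

**(3) Equivariant training** The parameters follow

$$\theta_{t+1}=a\,\theta_t+U_t(\theta_{\le t})+\sigma\xi_t ,\tag{1}$$

where the $\xi_t\sim\mathcal N(0,I_p)$ are independent of each other and of $\theta_0$. The updates $U_t$ are Borel maps with $U_t(\Gamma_\tau h)=\Gamma_\tau U_t(h)$ for every history $h$. This holds for a differentiable permutation-invariant loss and an entrywise optimizer (Nair et al., 2026, Lemmas 3 and 11).

The minibatch sequence is independent of $\theta_0$ and of the noise, and we condition on it. Our bounds survive averaging over it, since TV is jointly convex.

**(4) Bounded influence** Fix a nonempty closed convex set $\Omega\subseteq\mathbb R^p$ that is invariant under every $\Gamma_\tau$. The basic case is $\Omega=\mathbb R^p$.

**Definition 2** (Influence). *Call $\theta,\theta'$ $\tau$-twins if $\theta+\Gamma_\tau\theta=\theta'+\Gamma_\tau\theta'$. For $k\ge0$, let $g_k$ be the supremum of $\|U_t(h)-U_t(h')\|/\sigma$ over all $t$, all $\tau$, and all $h,h'\in\Omega^{t+1}$ that are $\tau$-twins at every step and equal in their last $k$ steps.*

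In the architectures above, twins differ only in the weights attached to two coordinates. We assume that $0\le a<1$, that $\sigma>0$, and that for some integer $L\ge1$ and some $\kappa\ge0$,

$$a^L\le\tfrac12,\qquad Lg_0^2\le\kappa,\qquad\sum_{k\ge jL}g_k^2\le16^{-j}\quad\text{for all }j\ge1 .\tag{2}$$

If $g_k\le A\beta^k$ with $\beta<1$, then (2) holds with $L$ and $\kappa$ depending only on $(a,A,\beta)$. Condition (2) does not bound the size of the whole update. Throughout, we put

$$\bar\sigma=\sigma/\sqrt{1-a^2},\qquad c=e^{-15\kappa-20},\qquad \mathrm{Exit}_t=\{\theta_u\notin\Omega\text{ for some }u<t\}.$$

### 3.2 Why exchangeability emerges: a high level explanation

**A warmup** Let $U_t=0$ and fix $\theta_0$. Then $\theta_t$ is an isotropic Gaussian with mean $a^t\theta_0$. The asymmetry disappears once this mean is small relative to $\bar\sigma$. In this example the run forgets everything about its start, which a nonconvex loss can prevent.

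**Forgetting only the labels** Fix $\tau$ and put $J=\Gamma_\tau$. Split

$$\theta=y+z,\qquad y=\tfrac12(\theta+J\theta),\qquad z=\tfrac12(\theta-J\theta).$$

The swap fixes $y$ and negates $z$. So we can let $y$ remain trapped anywhere, provided that the sign of $z$ is forgotten.

There are three obstacles. In a deep network, $z$ has dimension of order $D$, so it essentially never comes near $0$. The part $y$ reacts to $z$ and can store information about it. The optimizer also remembers past values of $z$.

Condition (2) limits how fast $y$ learns about $z$, while decay and noise make old information obsolete. Hence, even given the whole path of $y$, the law of $z$ stays within bounded relative entropy of a Gaussian. A bounded change of the noise can then make it symmetric.

### 3.3 Formal characterization

**Overview** We proceed in four steps.

**(1)** Pairing (Lemma 3): the asymmetry is controlled by how often the run leaves certain sets that are disjoint from their mirror images.

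**(2)** Conditional entropy (Lemma 4): $z$ stays close to Gaussian given $y$, even after the law of the run is tilted.

**(3)** Occupation (Lemma 5): the run leaves any such sets frequently.

**(4)** Result on exchangeability (Theorem 6).

In the three lemmas, take $\Omega=\mathbb R^p$ and rescale so that $\sigma=1$. Fix $J$ and a history $\theta_{\le r}$. Choose $t_0\ge r$ and put $t_i=t_0+2Li$ for $0\le i\le N$. Let $P$ be the law of the continuation up to $t_N$. Define the *windows*

$$W_i=(y_{\le t_i},\,z_{t_i-L+1},\dots,z_{t_i}),\qquad i\in[N].$$

The map $J$ negates their $z$-entries. Call a Borel set $\mathcal A$ of windows *one-sided* if $\mathcal A\cap J\mathcal A=\emptyset$. Given one-sided sets $\mathcal A_1,\dots,\mathcal A_N$, put

$$B=\#\{i\in[N]:W_i\notin\mathcal A_i\}.$$

All results below are proven in Appendix C.

**Lemma 3** (Pairing). *There are one-sided sets for which $\mathrm{TV}(\theta_{t_N},J\theta_{t_N})\le(\mathbb E_P2^{-B})^{1/2}$ under $P$.*

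Let $\mathring z_t=z_t-a^{t-r}z_r$. Let $\gamma_t$ be the centered Gaussian on $\{z:Jz=-z\}$ with covariance $v_tI$, where $v_t=\sum_{0\le k<t-r}a^{2k}$.

**Lemma 4** (Conditional entropy). *Let $Q$ be a law with $\mathrm{KL}(Q\|P)<\infty$, and put $H_t=\mathbb E_Q\,\mathrm{KL}\big(Q(\mathring z_t\in\cdot\mid y_{\le t})\,\|\,\gamma_t\big)$. Then*

$$\sum_{i=0}^{N-1}H_{t_i}\le4\kappa N+\tfrac{16}3\mathrm{KL}(Q\|P).$$

**Lemma 5** (Occupation). *If $a^{t_0-r}\|z_r\|\le\bar\sigma$, then every choice of one-sided sets satisfies $\mathbb E_P2^{-B}\le\exp(-Ne^{-15\kappa-18})$.*

**Key results on exchangeability** Lemmas 3 and 5 give the main theorem.

**Theorem 6** (Exchangeability from any initialization). *Assume the setting of Section 3.1.*

*(a) For all $r\le t$ and every history $\theta_{\le r}$,*

$$\mathrm{Asym}(X_t\mid\theta_{\le r})\le2(D-1)\Big[\Big(1+\frac{\|\theta_r\|}{\bar\sigma}\Big)e^{-c(t-r)/L}+\Pr(\mathrm{Exit}_t\mid\theta_{\le r})\Big].$$

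*(b) If $\Omega=\mathbb R^p$ and $\theta_0\sim\mu$, then*

$$\mathrm{Asym}(X_t)\le(D-1)\,e^{-ct/L}\,\max_\tau\int\Big(1+\frac{\|\theta\|}{\bar\sigma}\Big)\,d|\mu-\Gamma_\tau\mu|(\theta).$$

When $\Omega=\mathbb R^p$ the exit term vanishes. The asymmetry is then at most $\epsilon$ after $(L/c)\log\big(2D(1+\|\theta_0\|/\bar\sigma)/\epsilon\big)$ steps. Since part (a) can be restarted at any time, it has two further consequences.

**Proposition 7.** *Suppose that the run under consideration satisfies $1+\mathbb E\|\theta_t\|/\bar\sigma\le R$ for all $t$.*

*(a) (One run.) Let $T_*=(L/c)\log(2DR)$. For every $\pi$ and every Borel $f$ with values in $[0,1]$,*

$$\mathbb E\Big[\Big(\frac1T\sum_{t=1}^T\big(f(X_t)-f(X_t\pi)\big)\Big)^2\Big]\le\frac{6T_*}T+2D\Pr(\mathrm{Exit}_T).$$

*(b) (Non-invariant losses.) Let $\Omega=\mathbb R^p$, and add to (1) an arbitrary term $E_t(\theta_{\le t})$ with $\|E_t\|\le\zeta\sigma$. Then for all $t\ge k\ge0$,*

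$$\mathrm{Asym}(X_t)\le2DR\,e^{-ck/L}+\zeta\sqrt k .$$

Nair et al. observe that the average of $X$ over seeds has equal columns. For bounded embeddings, part (a) gives this approximately for the average over the checkpoints of one run.

**Scope of the result** The lemmas use only that $J$ is an orthogonal involution for which equivariance and (2) hold. Suppose that Section 3.1 holds with all reflections of $\mathbb R^D$ in place of transpositions. An example is a separate linear output layer with a dot-product loss and norm-clipped SGD. Every orthogonal matrix is a product of at most $D$ reflections. So Theorem 6 then holds for all orthogonal $\pi$, with $D$ in place of $D-1$.

## 4 Applications to GNN Training and Graph Retrieval

### 4.1 GNNs whose influence does not grow with the width

**Optimizers** Let $\mathrm{grad}_t(\theta)$ be an equivariant gradient signal whose entries lie in a fixed bounded interval. Consider entrywise updates

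$$U_t[j]=\alpha_j\,\Psi_t\big(\mathrm{grad}_0(\theta_0)[j],\dots,\mathrm{grad}_t(\theta_t)[j]\big),$$

where $\alpha_j$ is constant within each weight array. We require $\Psi_t(0)=0$ and, for inputs in that interval,

$$|\Psi_t(x)-\Psi_t(x')|\le M'\sum_{k=0}^t\beta^k|x_{t-k}-x'_{t-k}|\tag{3}$$

with constants $M'$ and $\beta<1$. SGD, momentum, uncentered RMSProp and Adam satisfy (3) when the learning rates are bounded and the stabilizing constant is positive (Appendix C.6).

**Class I: norm clipping** The architecture is any one whose maps $\Gamma_\tau$ permute the weights. The loss is differentiable and permutation invariant. We take $\alpha_j=1$, and $\mathrm{grad}_t$ is the gradient clipped to norm at most $M$.

**Class II: feature learning** Here the whole update may have norm of order $\sqrt D$. We use a bounded version of the tensor programs of Yang et al. (2021; 2023), in their maximal-update scaling.

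The parameters are matrices $\Theta_1,\dots,\Theta_m\in\mathbb R^{D\times D}$ and row vectors $b_1,\dots,b_m\in\mathbb R^D$. The map $\Gamma_\tau$ sends them to $\tau\Theta_\ell\tau$ and $b_\ell\tau$. Each training step computes row vectors $w_1,\dots,w_m$ in order. The entry $w_j[d]$ is a function $\psi_j$ of the numbers

$$b_\ell[d],\quad w_q[d],\quad\frac{(w_q\Theta_\ell)[d]}{\sqrt D},\quad\frac{(w_q\Theta_\ell^\top)[d]}{\sqrt D},\quad\frac1D\sum_ew_q[e]\qquad(q<j,\ \ell\le m).\tag{4}$$

Each $\psi_j$ is bounded by $M$ and is $M$-Lipschitz. It may depend on the step and the batch, but not on $d$. The signal for $b_\ell$ is one of the $w_j$, with $\alpha=1$. The signal for $\Theta_\ell$ is a sum of at most $m$ outer products $w_q^\top w_j$, with $\alpha=D^{-1/2}$. Embeddings are computed by instructions of the same form.

For example, take a weight-tied GNN with adjacency matrix $A$, activation $\phi=\tanh$, input layer $x_0(u)=\phi(\sum_\ell\mathrm{feat}(u)[\ell]\,b_\ell)$, and

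$$x_{k+1}(u)=\phi(h_k(u)),\qquad h_k(u)=b+\sum_vA[u,v]\,x_k(v)\Theta/\sqrt D .$$

Let the loss be a smooth function of the costs $\frac1D\sum_d\rho(x(u)[d]-x(u')[d])$, with $\rho$ smooth. This includes the Sinkhorn ranking loss of Nair et al., with softplus in place of the hinges. Backpropagate $D$ times the loss, clipping the backward signals entrywise as in Graves (2013):

$$\partial_k(u)=\phi'(h_k(u))\odot\mathrm{clip}\Big(\sum_vA[v,u]\,\partial_{k+1}(v)\Theta^\top/\sqrt D\Big).$$

The signal for $\Theta$ is $\sum_{k,u,v}A[u,v]\,x_k(v)^\top\partial_k(u)$. Every vector here has the form (4), because a smooth function of bounded arguments extends to a bounded Lipschitz function. The constants $m$ and $M$ depend on the depth, the loss, the clipping level and bounds on the batches, but not on $D$.

**Proposition 8.** *Fix $a\in[0,1)$, $\sigma>0$ and an optimizer satisfying (3).*

*(I) In Class I, (2) holds with $\Omega=\mathbb R^p$. The constants $L$ and $\kappa$ are independent of the architecture, the loss, $D$ and $p$.*

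*(II) In Class II, start from any $\theta_0$ with $\|\Theta_\ell\|_{\mathrm{op}},\|b_\ell\|\le R_0\sqrt D$ for all $\ell$. There is a constant $C$, independent of $D$ and $t$, such that*

$$\mathrm{Asym}(X_t)\le CD^2e^{-t/C}+2mDt\,e^{-D}.$$

### 4.2 Graph retrieval with a warm-started GNN

Let the query $G_q$ and the graphs of a corpus $\mathcal C$ have $n$ nodes each. Let $s$ be a score function with values in $[0,s_{\max}]$. For $I\subseteq[D]$, define

$$\mathrm{sim}_I(G_c,G_q)=\max_\varphi\sum_{u}\sum_{d\in I}s\big(x^{(q)}(u)[d]-x^{(c)}(\varphi(u))[d]\big),$$

where $\varphi$ ranges over bijections between the node sets. Then $\mathrm{sim}=\mathrm{sim}_{[D]}$ is the transportation similarity of Nair et al. A standard sampling bound now applies to warm starts.

**Proposition 9.** *Condition on $\theta_{\le r}$, and let $I$ be any set of $k$ coordinates chosen at time $r$. With probability at least $1-2n^2|\mathcal C|e^{-2k\epsilon^2}-\mathrm{Asym}(X_t\mid\theta_{\le r})$, the embeddings at time $t$ satisfy*

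$$\big|\mathrm{sim}_I(G_c,G_q)/k-\mathrm{sim}(G_c,G_q)/D\big|\le n\,s_{\max}\,\epsilon\qquad\text{for all }G_c\in\mathcal C .$$

## 5 Tightness

The examples use one linear layer on a one-node graph, so that $X(\theta)=\theta\in\mathbb R^D$ and $\Omega=\mathbb R^D$.

**Proposition 10.**

*(a) (Optimal time.) Let $L\ge1$, $\kappa\ge256$ and let $D$ be even. There are a training rule satisfying (2) and a start with $\|\theta_0\|\le\bar\sigma\sqrt{\kappa D}$ such that*

$$\mathrm{Asym}(X_t)\ge1-2e^{-\sqrt D/2}\qquad\text{for all }t\le L\big\lfloor\tfrac1{16}e^{\kappa/256}\log D\big\rfloor .$$

*(b) (Exchangeability without mixing.) There is a gradient rule with $L=1$ and $\kappa=0$ whose runs from $(1,\dots,1)$ and $(-1,\dots,-1)$ are at total variation distance at least $1-2te^{-D/8}$ at time $t$.*

*(c) (Necessity.) The asymmetry can stay bounded away from zero forever if any one of the following is dropped: the noise, the weight decay, the finiteness of $g_0$, or the decay of $g_k$.*

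## 6 Conclusions

Earlier work showed that training preserves exchangeability. We showed that noisy training with weight decay and bounded influence also produces it, from any initialization, in worst-case time $Le^{\Theta(\kappa)}\log D$. The symmetry can therefore be used for a warm-started model and within one run, long before training reaches equilibrium. It remains open to find the best constant in the exponent, and to treat deep feature-learning networks without clipping.

# Appendix

## A Limitations

**(1)** We use injected Gaussian noise and weight decay. Nair et al. need neither for an i.i.d. start. We do not treat minibatch noise alone. **(2)** The numerical constants are not optimized, and are too large to predict practical training times. **(3)** Class II needs bounded smooth activations and clipped backward signals. **(4)** Proposition 8 does not cover AdaGrad, whose memory does not fade geometrically.

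## B Related Work

**Exchangeability in trained networks** Tsuchida et al. (2018), Laurent et al. (2023), Yi et al. (2025) and Nair et al. (2026) combine a symmetric initialization with equivariant updates. For a general initial law $\mu$, that argument gives $\mathrm{TV}(X_t,X_t\tau)\le\mathrm{TV}(\mu,\Gamma_\tau\mu)$, without assuming (2). This bound equals $1$ for any fixed start that $\Gamma_\tau$ moves. Our contribution is the decay in $t$.

**Convergence to equilibrium** Convergence to a symmetric Gibbs law also yields exchangeability. Chewi et al. (2024) and Wang (2024) obtain width-independent rates for mean-field Langevin dynamics with convex energy, which covers two-layer networks. Reflection coupling (Eberle, 2016) gives dimension-free rates for bounded perturbations of a contracting drift, so the plain SGD case of Class I is within reach of known methods. Moitra et al. (2020) and Capel et al. (2026) treat continuous symmetries under assumptions on the landscape. Proposition 10(b) shows that our hypotheses do not imply fast mixing.

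**Forgetting labels** The closest precedent we know is for binary spins. Levin et al. (2010) couple Curie–Weiss configurations of equal magnetization in $O(\log D)$ sweeps, including at low temperature. There, each site has two states and the dynamics is Markov. Here, each coordinate carries order $D$ weights that it shares with the others, and the optimizer has unbounded memory.

**Proof techniques** Restarting a coupling for a process with fading memory follows Bressaud et al. (1999); see also Hairer et al. (2011). The entropic form of hypercontractivity is an instance of the duality of Carlen et al. (2009). Steering a process and paying by a change of measure follows Arnaudon et al. (2006). The law of $z$ given $y$ is a nonlinear filter, and Whiteley (2017) proves dimension-free filter contraction for log-concave likelihoods. Lemma 5 is in the spirit of Landau's energy–entropy argument against order in one dimension, with time as that dimension.

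## C Proofs and Other Technical Details

We use the following standard results.

**(F1)** Relative entropy obeys the chain rule, convexity and data processing. Pinsker's inequality states $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Donsker–Varadhan inequality states $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$. If two recursions have the same initial law and additive $\mathcal N(0,I)$ noise, then their relative entropy is $\frac12\mathbb E\sum_t\|\text{difference of drifts}\|^2$, with the expectation under the first.

**(F2)** (Talagrand, 1996.) We have $W_2^2(\nu,\mathcal N(m,vI))\le2v\,\mathrm{KL}(\nu\|\mathcal N(m,vI))$. Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

**(F3)** (Nelson, 1973.) Let $\gamma$ be the law of a centered Gaussian pair $(Z,Z')$ whose coordinate pairs are i.i.d. with correlation in $[0,a]$. Then $\mathbb E[F(Z)G(Z')]\le\|F\|_{1+a}\|G\|_{1+a}$. Consequently, with superscripts denoting marginals,

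$$\mathrm{KL}(\nu^1\|\gamma^1)+\mathrm{KL}(\nu^2\|\gamma^2)\le(1+a)\,\mathrm{KL}(\nu\|\gamma).\tag{5}$$

To obtain (5), apply Donsker–Varadhan to $\log(FG)$, where $F^{1+a}=d\nu^1/d\gamma^1$ and $G^{1+a}=d\nu^2/d\gamma^2$.

**(F4)** (Hoeffding, 1963.) A mean of $k$ variables in $[0,1]$, independent or sampled without replacement, deviates from its expectation by $\epsilon$ in a given direction with probability at most $e^{-2k\epsilon^2}$.

**(F5)** (Harris, 1960.) Increasing events of independent real variables are nonnegatively correlated.

**(F6)** (Davidson et al., 2001.) A $D\times D$ standard Gaussian matrix has operator norm above $2\sqrt D+x$ with probability at most $e^{-x^2/2}$.

### C.1 Proof of Lemma 3

For a history $h$ ending at $t_{i-1}$, let $\mathsf K(h,w)>0$ be the density of the next $2L$ states $w$. Equivariance and orthogonality give $\mathsf K(Jh,Jw)=\mathsf K(h,w)$.

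We generate the run block by block. At each time $t_i$, its history $h$ is either *single*, or *paired* with a partner history $h'$ at some *age* $j\ge1$. We maintain two properties.

- **(P1)** The histories $h$ and $h'$ have the same $y$-parts, and agree in their last $jL$ states.
- **(P2)** For each $j$, the law of $(h,h')$ restricted to the event "paired at age $j$" is invariant under $(h,h')\mapsto(Jh',Jh)$.

At $t_0$ the run is single. Block $i$ has two stages.

*Extension.* Draw $w$ from $\mathsf K(h,\cdot)$, whatever the status, and append it to $h$. Thus the run has law $P$. An existing pair is kept with probability $\min\{1,\mathsf K(h',w)/\mathsf K(h,w)\}$. If it is kept, append $w$ to $h'$ and increase the age by one.

Property (P1) persists. If $\nu$ is the law in (P2), the kept pairs have law $\nu(dh,dh')\min\{\mathsf K(h,w),\mathsf K(h',w)\}\,dw$, so (P2) persists too. After $k$ steps of the block, the two histories agree in their last $jL+k$ states. By (F1), the conditional probability of losing a pair of age $j$ is therefore

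$$\mathrm{TV}\big(\mathsf K(h,\cdot),\mathsf K(h',\cdot)\big)\le\tfrac12\Big(\sum_{k\ge jL}g_k^2\Big)^{1/2}\le4^{-j}.\tag{6}$$

*Matching.* Let $\eta$ be the law of the extended history, restricted to the event that it now has no partner. Let $\bar\eta$ be the corresponding law of $W_i$. Put

$$\lambda=\bar\eta+J\bar\eta,\qquad f=d\bar\eta/d\lambda,\qquad\mathcal A_i=\{W:f(W)>f(JW)\}.$$

This set is deterministic and one-sided. A run with no partner and with window $W$ becomes paired at age $1$ with probability $\min\{1,f(JW)/f(W)\}$. Its partner is $h'=Jh''$, where $h''$ is drawn from $\eta(\cdot\mid W_i=JW)$.

The partner has window $W$, which gives (P1). On the event of a new pairing, $(h,h'')$ has law

$$\int\eta(dh\mid W)\,\eta(dh''\mid JW)\,\min\{f(W),f(JW)\}\,\lambda(dW).$$

The mixing measure is dominated by both $\bar\eta$ and $J\bar\eta$, so both conditional laws are defined almost everywhere. Substituting $W\mapsto JW$ shows that this law is symmetric in $h$ and $h''$. That symmetry is (P2). Note that the run is paired at $t_i$ whenever $W_i\notin\mathcal A_i$.

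*Conclusion.* By (P1) and (P2), the law of $\theta_{t_N}$ restricted to the paired event is $J$-invariant. Hence $\mathrm{TV}(\theta_{t_N},J\theta_{t_N})\le\Pr(S)$, where $S$ is the event of being single at $t_N$.

Let $B_i$ count the times among $t_1,\dots,t_i$ at which the run is paired, so that $B_N\ge B$. Put $V_i=1$ if the run is single at $t_i$, and $V_i=2\cdot4^{-j}$ if it is paired at age $j$. We claim that $2^{B_i}V_i$ is a supermartingale.

If the run has no partner after extension, both outcomes of matching give $2^{B_i-B_{i-1}}V_i=1$. If a pair of age $j$ is kept, this quantity is $4^{-j}$. So its conditional mean is $1$ from a single state. By (6), it is at most $2\cdot4^{-j}$ from age $j$. In both cases it is at most $V_{i-1}$, which proves the claim.

It follows that $\mathbb E[2^B\mathbf 1_S]\le1$. By Cauchy–Schwarz, $\Pr(S)^2\le\mathbb E[2^B\mathbf 1_S]\,\mathbb E2^{-B}\le\mathbb E2^{-B}$. ∎

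### C.2 Proof of Lemma 4

*A reference kernel.* The true one-step kernel is $\mathcal N(m_t,I)$, with $m_t=a\theta_t+U_t(\theta_{\le t})$. Define the reference kernel $\mathcal N(m'_t,I)$, with $m'_t=a\theta_t+U_t(y_{\le t})$. Since $\theta_u$ and $y_u$ are twins, $\|m_t-m_t'\|\le g_0$.

By equivariance, $J$ fixes $U_t(y_{\le t})$. So under the reference kernel, the law of $y_{t+1}$ depends only on $y_{\le t}$, and independently $\mathring z_{t+1}\sim\mathcal N(a\mathring z_t,I)$.

Let $\nu_t=Q(\theta_{t+1}\in\cdot\mid\theta_{\le t})$, and put

$$\delta_t=\mathbb E_Q\mathrm{KL}(\nu_t\|\mathcal N(m_t,I)),\qquad e_t=\mathbb E_Q\mathrm{KL}(\nu_t\|\mathcal N(m_t',I)).$$

The chain rule gives $\sum_t\delta_t=\mathrm{KL}(Q\|P)$. By (F2), $\mathbb E_Q\|\mathrm{mean}(\nu_t)-m_t\|^2\le2\delta_t$. Expanding the ratio of the two Gaussian densities gives

$$e_t\le\delta_t+g_0\sqrt{2\delta_t}+g_0^2/2\le2\delta_t+g_0^2.\tag{7}$$

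*A recursion.* We claim that

$$H_{t+1}\le aH_t+(1+a)e_t .\tag{8}$$

At $t=r$ we have $H_r=0$, and $H_{r+1}\le e_r$ by the chain rule.

Let $t>r$. Write $Y=y_{\le t}$, $Y'=y_{t+1}$, $Z=\mathring z_t$ and $Z'=\mathring z_{t+1}$. Given $Y$, compare the $Q$-law of $(Z,Y',Z')$ with the law obtained by drawing $Z\sim\gamma_t$ and applying the reference kernel. That kernel depends on the history only through $(Y,Z)$. By the chain rule and convexity, the expected relative entropy is at most $H_t+e_t$.

Under the comparison law, $(Z,Z')$ is independent of $Y'$. It has a Gaussian law $\gamma$ with marginals $\gamma_t,\gamma_{t+1}$ and correlation $a\sqrt{v_t/v_{t+1}}\le a$. Apply the chain rule with $Y'$ first, and then apply (5):

$$H_t+e_t\ \ge\ \mathbb E_Q\mathrm{KL}\big(Q(Z,Z'\mid Y,Y')\,\|\,\gamma\big)\ \ge\ \frac{\mathbb E_Q\mathrm{KL}\big(Q(Z\mid Y,Y')\,\|\,\gamma_t\big)+H_{t+1}}{1+a}.$$

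By convexity, the first term of the numerator is at least $H_t$. All terms are finite by induction, so (8) follows.

*Summation.* Bernoulli's inequality gives $1-L(1-a)\le a^L\le\frac12$, so $1/(1-a)\le2L$. Iterating (8) and using (7),

$$H_t\le4\kappa+4\sum_{u=r}^{t-1}a^{t-1-u}\delta_u .$$

For each $u$, we have $\sum_{i:\,t_i>u}a^{t_i-1-u}\le1/(1-a^{2L})\le4/3$. Summing over $i$ proves the lemma. ∎

### C.3 Proof of Lemma 5

Put $\Lambda=-\log\mathbb E_P2^{-B}$ and $dQ=e^\Lambda2^{-B}dP$. Then

$$\Lambda=\mathrm{KL}(Q\|P)+(\log2)\,\mathbb E_QB.\tag{9}$$

If $\Lambda>N$, we are done. Otherwise Lemma 4 gives

$$\frac1N\sum_{i=1}^NH_{t_{i-1}}\le4\kappa+\tfrac{16}3.\tag{10}$$

*Reduction to one block.* Let $M_i$ be the law that follows $Q$ until $t_{i-1}$, and the true dynamics from then until $t_i$. Put $p_i=M_i(W_i\notin\mathcal A_i)$. Let $Q_i$ be the law of $\theta_{\le t_i}$ under $Q$. The chain rule gives $\sum_i\mathrm{KL}(Q_i\|M_i)\le\mathrm{KL}(Q\|P)$. Donsker–Varadhan gives

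$$\mathrm{KL}(Q_i\|M_i)+(\log2)\,Q(W_i\notin\mathcal A_i)\ge-\log(1-p_i/2)\ge p_i/2 .$$

Summing and using (9), we get

$$\Lambda\ge\tfrac12\sum_{i=1}^Np_i.\tag{11}$$

*Steering to a symmetric law.* Fix $i$, and put $t=t_{i-1}$ and $H=H_t$. Draw $\theta_{\le t}$ from $Q$. Given $y_{\le t}$, couple $\mathring z_t$ optimally with $z^*\sim\gamma_t$. The conditional law of $z^*$ does not depend on $y_{\le t}$, so the two are independent. By (F2), the bound $v_t\le\bar\sigma^2$ and the hypothesis on $t_0$, the vector $\Delta=z_t-z^*$ satisfies

$$\mathbb E\|\Delta\|^2\le2\cdot2v_tH+2\|a^{t-r}z_r\|^2\le\bar\sigma^2(4H+2).$$

Let $\Sigma=\sum_{k<L}a^{2k}\ge\frac34\bar\sigma^2$. Define a law $M'$ by continuing for $2L$ steps with the reference kernel of Appendix C.2, adding the drift

$$u_j=-a^{2L-1-j}\Delta/\Sigma$$

at the steps $j=0,\dots,L-1$. These vectors satisfy $Ju_j=-u_j$, and

$$\sum_{j<L}a^{L-1-j}u_j=-a^L\Delta,\qquad\sum_{j<L}\|u_j\|^2=\frac{a^{2L}\|\Delta\|^2}{\Sigma}\le\frac{\|\Delta\|^2}{3\bar\sigma^2}.$$

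By the first identity, under $M'$ the vectors $z_{t+L},\dots,z_{t+2L}$ are linear functions of $z^*$ and the odd part of the new noise. The path $y_{\le t_i}$ is a function of $y_{\le t}$ and the even part of the new noise. So the $z$-entries of $W_i$ are centered Gaussian and independent of its $y$-entries. The law of $W_i$ is thus $J$-invariant. Since $\mathcal A_i$ is one-sided, $M'(W_i\notin\mathcal A_i)\ge\frac12$.

*The cost of steering.* Extend $M_i$ by drawing $z^*$ in the same way and then ignoring it. By (F1),

$$\mathrm{KL}(M'\|M_i)\le2Lg_0^2+\mathbb E\sum_{j<L}\|u_j\|^2\le2\kappa+\frac{4H+2}3 .$$

Data processing for the event $\{W_i\notin\mathcal A_i\}$ gives $\mathrm{KL}(M'\|M_i)\ge\frac12\log(1/p_i)-\log2$. Therefore

$$p_i\ge\tfrac14\exp\big(-4\kappa-\tfrac43-\tfrac83H_{t_{i-1}}\big).$$

Insert this into (11), and use Jensen's inequality with (10):

$$\Lambda\ge\frac N8\exp\big(-\tfrac{44}3\kappa-\tfrac{140}9\big)\ge Ne^{-15\kappa-18}.\qquad∎$$

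### C.4 Proof of Theorem 6

*One transposition, with $\Omega=\mathbb R^p$.* Rescaling to $\sigma=1$ changes neither $g_k$ nor $\|\theta\|/\bar\sigma$. Put

$$R_r=1+\|\theta_r\|/\bar\sigma,\qquad b=L\lceil\log_2R_r\rceil,\qquad N=\lfloor(t-r-b)/(2L)\rfloor .$$

If $N\ge1$, take $t_0=t-2LN\ge r+b$. Then $a^{t_0-r}\|z_r\|\le\|\theta_r\|/R_r\le\bar\sigma$. Lemmas 3 and 5 give $\mathrm{TV}(\theta_t,J\theta_t)\le e^{-2cN}$. This bound is trivial if $N\le0$. Since $2N\ge(t-r)/L-\log_2R_r-3$ and $c\le e^{-20}$, we obtain

$$\mathrm{TV}(\theta_t,J\theta_t\mid\theta_{\le r})\le2R_r\,e^{-c(t-r)/L}.\tag{12}$$

*General $\Omega$.* Put $\hat\theta=\theta$ if $\theta\in\Omega$, and $\hat\theta=\mathrm{proj}_\Omega(y)$ otherwise. The projection commutes with $J$, so the map $\theta\mapsto\hat\theta$ does too. If $\theta\in\Omega$, then $y\in\Omega$ by convexity. So in both cases the even part of $\hat\theta$ is $\mathrm{proj}_\Omega(y)$, and twins are sent to twins in $\Omega$.

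Hence the rule $h\mapsto U_t(\hat h)$ is $J$-equivariant and satisfies (2) for this $J$ on all of $\mathbb R^p$. Its run obeys (12). Driven by the same noise, it agrees with the true run up to time $t$ outside $\mathrm{Exit}_t$. So (12) holds for the true run after adding $2\Pr(\mathrm{Exit}_t\mid\theta_{\le r})$.

*All permutations.* Write $\pi=\tau_1\cdots\tau_k$ with $k\le D-1$. The triangle inequality and the invariance of TV under bijections give

$$\mathrm{TV}(X_t,X_t\pi)\le\sum_{j=1}^k\mathrm{TV}(X_t,X_t\tau_j)\le\sum_{j=1}^k\mathrm{TV}(\theta_t,\Gamma_{\tau_j}\theta_t).\tag{13}$$

This proves (a).

For (b), let $P_\theta$ be the law of $\theta_t$ started from $\theta$. Equivariance gives $P_{J\theta}=JP_\theta$. With $\nu=(\mu-J\mu)_+$, we have $\mu-J\mu=\nu-J\nu$ and $|\mu-J\mu|=\nu+J\nu$. The difference between the laws of $\theta_t$ and $J\theta_t$ is therefore $\int(P_\theta-JP_\theta)\,d\nu(\theta)$. By (12),

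$$\mathrm{TV}(\theta_t,J\theta_t)\le2e^{-ct/L}\int\Big(1+\frac{\|\theta\|}{\bar\sigma}\Big)d\nu=e^{-ct/L}\int\Big(1+\frac{\|\theta\|}{\bar\sigma}\Big)d|\mu-J\mu| .$$

Now apply (13). ∎

### C.5 Proof of Proposition 7

(a) Let $F_t=f(X_t)-f(X_t\pi)\in[-1,1]$. For $r\le t\le T$, Theorem 6(a) gives

$$\mathbb E[F_rF_t]\le\mathbb E\,\mathrm{Asym}(X_t\mid\theta_{\le r})\le\min\{1,2DRe^{-c(t-r)/L}\}+2D\Pr(\mathrm{Exit}_T).$$

Comparison with an integral gives

$$\sum_{k\ge0}\min\{1,2DRe^{-ck/L}\}\le1+\frac Lc\big(1+\log(2DR)\big)\le3T_* .$$

Expanding the square proves the claim.

(b) Compare with the run in which the extra term is switched off during the last $k$ steps. By (F1), the two runs are within total variation $\zeta\sqrt k/2$. Theorem 6(a) holds for every history up to $r=t-k$, so the second run has asymmetry at most $2DRe^{-ck/L}$. The triangle inequality, using the comparison twice, finishes the proof. ∎

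### C.6 Proofs of Propositions 8 and 9

*The optimizers.* Condition (3) is immediate for SGD and momentum. Adam multiplies a learning rate by $\hat m/(\sqrt{\hat v}+\varepsilon)$. Here $\hat m$ and $\hat v$ are weighted means of $x_{t-k}$ and $x_{t-k}^2$, whose weights are at most $\beta_1^k$ and $\beta_2^k$. Since $\sqrt{\hat v}$ is a weighted Euclidean norm,

$$|\hat m-\hat m'|\le\sum_k\beta_1^k|x_{t-k}-x'_{t-k}|,\qquad|\sqrt{\hat v}-\sqrt{\hat v'}|\le\sum_k\beta_2^{k/2}|x_{t-k}-x'_{t-k}| .$$

The quotient is Lipschitz in $(\hat m,\sqrt{\hat v})$ when $\hat m$ is bounded. So (3) holds with $\beta=\max\{\beta_1,\sqrt{\beta_2}\}$. The argument for RMSProp is the same, with $\beta_1=0$.

Suppose that all twins in $\Omega$ satisfy

$$\|\alpha\odot(\mathrm{grad}_t(\theta)-\mathrm{grad}_t(\theta'))\|\le C_0.\tag{14}$$

Then (3) and the triangle inequality give $g_k\le M'C_0\beta^k/((1-\beta)\sigma)$, and (2) follows.

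*Class I.* Norm clipping is equivariant, and (14) holds with $C_0=2M$.

*Class II: staying in $\Omega$.* Equivariance follows by induction along (4). The entries of the signals are bounded independently of $D$. By (3), each update of $\Theta_\ell$ has entries of size at most $C_1/\sqrt D$, and hence operator norm at most $C_1\sqrt D$. The accumulated noise in $\Theta_\ell$ has i.i.d. centered Gaussian entries of variance at most $\bar\sigma^2$. Put

$$R_1=R_0+\frac{C_1}{1-a}+4\bar\sigma,\qquad\Omega=\{\theta:\|\Theta_\ell\|_{\mathrm{op}}\le R_1\sqrt D\text{ for all }\ell\}.$$

This set is closed, convex and invariant. By (F6) and a union bound, $\Pr(\mathrm{Exit}_t)\le mte^{-D}$.

*Class II: the influence.* Let $\theta,\theta'\in\Omega$ be twins for the transposition of a pair $T\subseteq[D]$. Their vectors agree outside $T$, and their matrices agree on $T^c\times T^c$. We show by induction that $\|w_j-w_j'\|\le K_j$, with $K_j$ independent of $D$.

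The two coordinates in $T$ contribute at most $2\sqrt2M$. On $T^c$, we bound the Euclidean norm of the change in each argument in (4). It is $0$ for $b_\ell$, and at most $K_q$ for $w_q$. The mean of $w_q$ changes by at most $K_q/\sqrt D$, which contributes at most $K_q$. Finally,

$$w_q\Theta_\ell-w_q'\Theta_\ell'=(w_q-w_q')\Theta_\ell+w_q'(\Theta_\ell-\Theta_\ell').$$

On $T^c$, the last term involves only the two entries of $w'_q$ in $T$. After division by $\sqrt D$, the change has norm at most $R_1K_q+2\sqrt2MR_1$. The same holds for $\Theta_\ell^\top$. Since $\psi_j$ is $M$-Lipschitz and has a bounded number of arguments, the induction is complete.

For the outer products,

$$\|w_q^\top w_j-w_q'^\top w_j'\|/\sqrt D\le M(K_q+K_j).$$

So (14) holds with $C_0$ independent of $D$. Since $\|\theta_0\|\le\sqrt{2m}\,R_0D$, Theorem 6(a) proves Proposition 8. ∎

*Proposition 9.* Work conditionally on $\theta_{\le r}$. Let $\Pi$ be an independent uniform permutation. By convexity, $\mathrm{TV}(X_t,X_t\Pi)\le\mathrm{Asym}(X_t\mid\theta_{\le r})$.

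Given $X_t$, the columns of $X_t\Pi$ in $I$ are a sample without replacement. Apply (F4) to each of the $n^2|\mathcal C|$ node pairs. Except with probability $2n^2|\mathcal C|e^{-2k\epsilon^2}$, every average score over $I$ is within $s_{\max}\epsilon$ of its average over $[D]$. The value of each bijection, and hence the maximum, then differs by at most $ns_{\max}\epsilon$. Transferring this event from $X_t\Pi$ to $X_t$ proves the claim. ∎

### C.7 Proof of Proposition 10

*A sign formula.* Consider the scalar chain $x_{t+1}=ax_t+g\,\mathrm{sign}(x_t)+\xi_t$, with $g>0$ and $x_0>0$. Let $\varphi$ be the standard normal density. The law of $x_t$ minus the law of $-x_t$, restricted to $(0,\infty)$, evolves by the kernel

$$\varphi(x'-ax-g)-\varphi(x'+ax+g)=\varphi(x'-ax-g)\big(1-e^{-2(ax+g)x'}\big).$$

Let $w_0=x_0$ and $w_{t+1}=aw_t+g+\xi_t$. Iterating the kernel gives

$$m_t:=\mathbb E\,\mathrm{sign}(x_t)=\mathbb E\prod_{u<t}\mathbf 1\{w_{u+1}>0\}\big(1-e^{-2(aw_u+g)w_{u+1}}\big).\tag{15}$$

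(a) Take $\sigma=1$, $a=2^{-1/L}$ and $g^2=\kappa/(8L)$. Let $U_t=g\,\mathrm{sign}(\theta_t)$ entrywise, which is the gradient step for the loss $-g\|\theta\|_1$. Then $g_0^2\le8g^2$, and $g_k=0$ for $k\ge1$. So (2) holds.

Put $x_*=g/(1-a)$. Since $L\le1/(1-a)\le2L$,

$$x_*^2\ge\kappa L/8,\qquad\kappa/8\le x_*^2/\bar\sigma^2\le\kappa/2 .$$

Start half of the coordinates at $x_*$ and half at $-x_*$. The coordinates evolve independently. With $x_0=x_*$ and $t\le NL$, (15) gives

$$m_t\ge(1-e^{-x_*^2/2})^{NL}\,\Pr(w_u\ge x_*/2\text{ for all }u\le NL).$$

On a block $\ell-L<u\le\ell$, write $w_u-x_*=a^{u-\ell}S_u$, where $S_u=\sum_{j<u}a^{\ell-1-j}\xi_j$. Here $a^{u-\ell}\le2$, and $S_u$ is a Gaussian martingale of total variance at most $\bar\sigma^2$. By the exponential maximal inequality, $w$ falls below $x_*/2$ in this block with probability at most $e^{-x_*^2/(32\bar\sigma^2)}\le e^{-\kappa/256}$.

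The events that it does not fall are increasing in the noise, so (F5) applies. Also, $(1-e^{-x_*^2/2})^L\ge1-Le^{-\kappa L/16}\ge1-e^{-\kappa/256}$. Therefore

$$m_t\ge(1-e^{-\kappa/256})^{2N}\ge\exp(-4Ne^{-\kappa/256})\ge D^{-1/4}\qquad\text{for }N=\big\lfloor\tfrac1{16}e^{\kappa/256}\log D\big\rfloor .$$

The statistic $\sum_d\mathrm{sign}(\theta_0[d])\,\mathrm{sign}(\theta_t[d])$ has mean $Dm_t$. By (F4), it is positive with probability at least $1-e^{-\sqrt D/2}$. Swapping the two halves of $\theta_t$ negates it. This proves (a).

(b) This is a Curie–Weiss type example. Take $a=\frac12$ and $\sigma=1$, and let $\bar\theta$ be the mean of the coordinates. Let every entry of $U_t$ be $\bar\theta_t$ clipped to $[-1,1]$. This is the gradient step for $-D$ times the Huber function of $\bar\theta$. Twins have the same mean, so every $g_k$ is zero.

If $\bar\theta_t\ge1$, then $\bar\theta_{t+1}$ is Gaussian with mean at least $\frac32$ and variance $1/D$. It falls below $1$ with probability at most $e^{-D/8}$. A union bound and the symmetry $\theta\mapsto-\theta$ prove (b).

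(c) Take $D=2$ and $\theta_0=(1,-1)$. In each example below, $\theta_t[2]$ has the law of $-\theta_t[1]$. Hence $\mathrm{Asym}(X_t)\ge\mathbb E\,\mathrm{sign}(\theta_t[1])$.

- *No noise:* $\sigma=0$, $a=\frac12$ and $U_t=0$. The sign never changes.
- *No decay:* $\sigma=a=1$ and $U_t=\mathrm{sign}(\theta_t)$. The walk in (15) grows linearly almost surely, and stays positive with positive probability. So the infinite product has positive expectation.
- *Unbounded influence:* $\sigma=1$, $a=\frac12$ and $U_t=\theta_t$. Then $\theta_t[1]$ is Gaussian with mean $(3/2)^t$ and variance at most $(3/2)^{2t}$.
- *No fading of memory:* $\sigma=1$, $a=\frac12$ and $U_t=\mathrm{sign}(\theta_0)$. Then $\theta_t[1]$ is Gaussian with mean at least $1$ and variance at most $4/3$.

In all four cases, the expected sign is bounded away from zero. ∎
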